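# On the unimodality of the likelihood for change points in generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Broken-line models with several change points are usually fitted by local methods, although their likelihood has a reputation for false maxima. We show that, in a correctly specified generalized linear model with one covariate, the expected log likelihood has a single local maximum as a function of the fitted curve. This holds for any number of change points and any pattern of slopes, and no surplus change points need be fitted. Every wrong fit can be improved by moving one change point, with a gain bounded below by a fixed power of the lack of fit per change point. A search that moves one change point at a time therefore succeeds from every starting value in polynomially many steps, and leads to an efficient estimator. In finite samples, every bounded solution of the likelihood equations with the full number of significant slope changes is close to the truth. For convex curves, such as J-shaped risk curves, the usual linearization algorithm converges from every starting value without any search.

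## 1. Introduction

A broken line describes a dose-response relationship by a few thresholds and the slopes between them. Its likelihood is neither differentiable nor concave in the thresholds. The first difficulty is well understood. Feder [12] obtained the asymptotic distribution of the least squares estimator. Zhou and Liang [22] proposed a smoothed likelihood for generalized linear models, and Das et al. [9] studied local smoothing with several change points. These results concern the global maximizer, or a solution already known to be consistent.

The second difficulty decides whether such a solution is ever found. The searches of Hudson [14] and Lerman [18] take time exponential in the number of change points. For least squares there is an approximation scheme (Aronov et al. [1]) and an exact dynamic program with change points at the design points (Fearnhead, Maidstone and Letchford [11]). Much applied work relies instead on local methods. One may move one change point at a time (de Boor and Rice [10]), or linearize the model in the change points (Muggeo [19]), which amounts to the hinge finding algorithm of Breiman [6]. Zhou and Liang identify the choice of starting values as a crucial issue even for one change point. Jupp [16] showed how coalescing knots create stationary points, and random restarts (Wood [21]) are a standard precaution.

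Little is known about when local methods succeed. Jumps in a mean can be estimated one at a time (Bai [2]), but inserting changes of slope one at a time fails even without noise (Baranowski, Chen and Fryzlewicz [4]). The convergence theory of Ghosh et al. [13] for hinge finding requires a good starting value. Broken lines are also neural networks with one input. In that language, Cheridito, Jentzen and Rossmannek [7] classified the stationary points when the true curve is a straight line, while Safran and Shamir [20] showed that with several inputs false optima occur in correctly specified models. Barrow et al. [5] proved uniqueness of the best broken-line approximation, under a uniform design, to a smooth curve with positive log-concave second derivative. We know of no unimodality result when the true curve is itself a broken line with several change points.

Section 2 gives such a result, its finite-sample counterpart and the resulting estimation procedure. Section 3 treats convex curves and misspecified models. Section 4 discusses computation, and Section 5 gives two examples that mark the limits of the theory. A discussion follows in Section 6. The proofs are in the Appendices.

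## 2. The likelihood and the proposed estimation procedure

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Given $X=x\in[0,1]$, the response has density $c(y)\exp\{\theta y-b(\theta)\}$ with $\theta=f_0(x)$. Write $\mu=b'$. For $\tau\in[0,1]^m$, let $S(\tau)$ be the linear space of functions

$$
f(x)=\beta_0+\beta_1x+\sum_{j=1}^m\gamma_j(x-\tau_j)_+, \tag{2.1}
$$

and let $S_m$ be the union of these spaces. A *change point* of $f$ is a point of $(0,1)$ where its slope really changes, so a member of $S_m$ may have fewer than $m$ of them. The change points divide $[0,1]$ into *segments*. We assume the following.

(I) $b$ is finite on the real line and $b''>0$.

(II) $X$ has a continuous positive density $p$ on $[0,1]$.

(III) $f_0$ is a broken line with $k\ge1$ change points $t_1<\dots<t_k$, and $|f_0|\le B$, $|f_0'|\le B$.

Condition (I) covers normal, logistic and Poisson regression. The true change points may be arbitrarily close together, and their slope changes arbitrarily small. Unless stated otherwise, constants $c,C,C_0,\dots$ depend only on $b$, $p$ and $B$. In particular they do not depend on $k$ or $m$.

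The log likelihood is $l_n(f)=\sum_i\{Y_if(X_i)-b(f(X_i))\}$. Define the lack of fit and its profile by

$$
D(f)=n^{-1}E\{l_n(f_0)-l_n(f)\},\qquad D(\tau)=\min_{f\in S(\tau)}D(f).
$$

A *test line* on an interval $J$ is a linear function $u$ with $|u|\le1$ on $J$. If $f$ has exactly $m$ change points, its derivatives with respect to the $2m+2$ parameters span all functions that are linear on each segment. The expected likelihood equations are therefore

$$
\int_J\{\mu(f_0)-\mu(f)\}\,u\,p\,dx=0\quad\text{for every segment }J\text{ and test line }u. \tag{2.2}
$$

**Proposition 1** (Unimodality). *Assume (I)–(III) and let $m\ge k$.*

(a) *If $f$ has $m$ change points and solves (2.2), then $f=f_0$.*

(b) *In the uniform norm, $f_0$ is the only local minimum of $D$ on $S_m$, and $\{f\in S_m:D(f)<y\}$ is path connected for every $y>0$.*

(c) *For every $\tau\in[0,1]^m$ there is a $\tau'$, differing from $\tau$ in at most one coordinate, such that*

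$$
D(\tau')\le D(\tau)-c\,\{D(\tau)/k\}^{27}.
$$

The important case is $m=k$, where no change point is available to spare. Part (b) concerns curves. In the coordinates of (2.1), a false local optimum can occur only where a term is redundant, and part (c) shows that one move escapes from it.

We turn to the sample. Let $f$ have change points $\tau_1<\dots<\tau_m$, and let $h_j$ be the length of the shorter segment adjacent to $\tau_j$. Call $f$ an *approximate solution* if, for every segment $J$ and test line $u$,

$$
\Big|\sum_{X_i\in J}\{Y_i-\mu(f(X_i))\}u(X_i)\Big|\le(n|J|\log n)^{1/2}. \tag{2.3}
$$

Call $f$ *significant* if

$$
n\gamma_j^2h_j^3\ge C_0\log n,\qquad j=1,\dots,m. \tag{2.4}
$$

The left side of (2.4) is of the order of the Wald statistic for $\gamma_j$, and involves only the fitted curve.

**Proposition 2** (No significant false solutions). *Assume (I)–(III), with $C_0$ large enough. With probability at least $1-1/n$, every significant approximate solution $f$ with $|f|\le B$ and $m\ge k$ change points satisfies $m=k$ and*

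$$
|\tau_j-t_j|\le C\Big(\frac{\log n}{n\gamma_j^2h_j}\Big)^{1/2}\ \text{ for all }j,\qquad \int_0^1(f-f_0)^2\,dx\le C\,\frac{k\log n}{n}.
$$

*On the same event, every significant local maximum of $l_n$ with $|f|\le B$ is an approximate solution.*

These results suggest a procedure with two kinds of steps. Both use only ordinary generalized linear model fits.

*Relocation.* Keep the coordinates of $\tau$ on the grid $\{0,1/N,\dots,1\}$. Among the grid vectors that differ from $\tau$ in at most one coordinate, move to one with the largest profile likelihood.

*Linearization.* Sort $\tau$ and fit a separate line by maximum likelihood on each of the resulting intervals. Move each $\tau_j$ to the intersection of the two adjacent lines. If their slopes differ by at most $n^{-1/4}$, leave $\tau_j$ where it is. Stop if a fit does not exist or the new points are out of order. Apart from these safeguards, this is the iteration of [19], and the limit for vanishing bandwidth of the approximation in Section 4 of [22].

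**Proposition 3** (Global convergence). *Assume (I)–(III). Let $m\ge k$, $0<\epsilon<1$, $N\ge C(k/\epsilon)^{33}$ and $n\ge N^4$. With probability at least $1-1/n$, simultaneously for all starting values on the grid, the fit $\hat f$ obtained after $N$ or more relocation steps satisfies $D(\hat f)\le\epsilon$.*

Write $\vartheta=(\beta_0,\beta_1,\gamma,\tau)$, with true value $\vartheta^0$. The Fisher information is $\Sigma=E\{b''(f_0)\nabla_\vartheta f\,\nabla_\vartheta f^{\,t}\}$, evaluated at $\vartheta^0$.

**Corollary 1.** *Fix $f_0$, take $m=k$, and let $N\to\infty$ with $N\le n^{1/4}$. From any starting value on the grid, perform $N$ relocation steps and then at least $2\log_2\log_2n$ linearization steps. The resulting estimator satisfies*

$$
\sqrt n(\hat\vartheta-\vartheta^0)\xrightarrow{D}N(0,\Sigma^{-1}). \tag{2.5}
$$

*The same limit holds for any exact solution of the sample likelihood equations that meets the conditions of Proposition 2.*

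Proposition 1 is proved in Appendix A, and the other results in Appendix B.

## 3. Some extensions

Many risk curves are convex on the scale of the link, and for these the relocation steps are unnecessary. By the *population iteration* we mean linearization applied to the expected log likelihood, with $\tau_j$ left in place when the adjacent slopes are equal.

**Proposition 4** (Convex curves). *Assume (I)–(III), with $f_0$ fixed and convex or concave. Take any starting value $0<\tau_1<\dots<\tau_k<1$. The population iteration keeps the points in strict order and converges to $(t_1,\dots,t_k)$. The estimator obtained from the same starting value by at least $2\log_2\log_2n$ linearization steps satisfies (2.5).*

A broken line is often only a summary of a smooth curve. Its change points are then meaningful only if the summary is unique.

**Proposition 5** (Misspecification). *In the normal model, assume (II) with $p$ log-concave. In place of (III), suppose that $f_0''$ is continuous, positive and log-concave on $[0,1]$. For every $m\ge1$, (2.2) has exactly one solution with $m$ change points. It minimizes $D$ over $S_m$, and the population iteration converges to it from every strictly ordered starting value in $(0,1)$.*

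This extends the uniqueness theorem of [5] from the uniform design to log-concave designs. Both propositions are proved in Appendix C.

Additional covariates $Z$ may enter the normal model linearly if $E(Z\mid X)$ is linear in $X$. This conditional mean is absorbed by $\beta_0+\beta_1x$, and $Z-E(Z\mid X)$ is orthogonal to all functions of $X$. The profile $D(\tau)$ is therefore unchanged, and so is Proposition 1(c).

## 4. Computational issues

A relocation step requires at most $m(N+1)$ ordinary fits. The search in Proposition 3 thus requires $O(mN^2)$ fits, against about $\binom Nm$ for an exhaustive search of the same grid. No bandwidth or step size has to be chosen.

We have not tried to optimize the exponents 27 and 33, and they should not be used to choose $N$ in practice. Their role is to show that the grid size, the sample size and the number of steps need grow only polynomially in $k$. For a fixed curve, Corollary 1 allows the grid to be refined arbitrarily slowly.

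Proposition 2 applies however a solution was computed. If a bounded solution with at least $k$ change points is far from the truth, then one of its slope changes fails (2.4). A false solution therefore shows a symptom in the fitted model itself.

## 5. Two examples

Both examples use the normal model with a uniform design.

The first shows that $m\ge k$ cannot be dropped. Let $k=2$, $m=1$ and $f_0(1-x)=-f_0(x)$. The profile $D(\tau)$ is continuous, and by Lemma A.3 it tends at both ends to the value for the best straight line. Some hinge improves on that line, so there is a best fit $f$ with one change point. Then $-f(1-x)$ is another best fit, and its slope change has the opposite sign.

The second shows that adjustment for arbitrary covariates can create false maxima. Let $f_0(x)=(x-t)_+$ and $0<s<t<1$. Adjust for

$$
Z=(X-t)_+-(X-s)_++\epsilon W,
$$

where $W$ is an independent standard normal variable and the true coefficient of $Z$ is zero. The adjusted profile vanishes only at $t$. It is at most $\epsilon^2/2$ at $s$. By linear independence of hinges, it is bounded away from zero at $s/2$ and at $(s+t)/2$, uniformly in $\epsilon$. For small $\epsilon$ it therefore has a false local minimum between these two points.

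## 6. Discussion

The reason for unimodality is a count. At a solution of the likelihood equations, each fitted line is also the best line for its own segment. We show that this forces the true curve to have at least as many change points as the fitted one, and strictly more unless the two curves coincide. Counting sign changes is a classical device in spline approximation [5]. The new point is that this count is stable: errors do not accumulate from one segment to the next, however many segments there are. That is why the constants above do not depend on $k$.

The sharp exponent in Proposition 1(c) remains open. We have also not treated quadratic segments, or conditions on additional covariates for links other than the identity.

## Appendix A: Proof of unimodality

Write $\|\cdot\|$ for the uniform norm on $[0,1]$. In the first two lemmas, $w$ is a weight with $1/\Lambda\le w\le\Lambda$, $K=8\Lambda$, and constants depend only on $\Lambda$. A line $q$ satisfies $\int_0^1q^2\ge\|q\|^2/4$. Taking $u=q/\|q\|$ shows that

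$$
\Big|\int_0^1quw\Big|\le2\ \text{ for all test lines }u\quad\Longrightarrow\quad\|q\|\le K. \tag{A.1}
$$

Call a line *steep* at an endpoint of $[0,1]$ if its absolute slope is at least $M_1(1+|v|)^3$, where $v$ is its value at that endpoint. The constant $M_1>2K$ is fixed in the next proof.

**Lemma A.1.** *Let $g$ be continuous on $[0,1]$, with $|\int guw|\le1$ for all test lines $u$. Let $0\le s\le s'\le1$. Suppose that $g$ agrees with a line $q$ on $[s,s']$, with a line steep at $0$ on $[0,s]$ if $s>0$, and with a line steep at $1$ on $[s',1]$ if $s'<1$. Then $\|q\|\le K$ and $\int g^2\le2K^2+2$.*

*Proof.* Let the left line be $v+\kappa x$. If it vanishes at a point of $(0,s]$, replace $g$ by zero to the left of that point. This changes $g$ by $v^2/(2|\kappa|)\le1/(2M_1)$ in $L^1$. Do the same at the right end, and call the result $\tilde g$.

On each outer piece, $\tilde g$ is zero or has the sign of $q$ at the adjacent end of $[s,s']$. Hence $\tilde g$ changes sign at most once, and $\tilde g(x)(x-z)$ has constant sign for some $z\in[0,1]$. The test line $x-z$ now gives

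$$
\int_0^1|g(x)|\,|x-z|\,dx\le3\Lambda .
$$

A monic quadratic has $L^1$ norm at least $s^3/16$ on an interval of length $s$. Thus $M_1s^3\le48\Lambda$, so $s\le1/4$ if $M_1$ is large. Likewise $s'\ge3/4$. Restricting the integral to $[1/4,3/4]$ gives $\|q\|\le Q$, where $Q$ depends only on $\Lambda$.

The left line meets $q$ at $s$. Therefore $|\kappa|s\le|v|+Q$, and $|g-q|\le|v|+Q$ on $[0,s]$. For $i=1,2$,

$$
\int_0^s|g-q|^i\le\frac{(|v|+Q)^{i+1}}{|\kappa|}\le\frac{(1+Q)^3}{M_1}.
$$

The same bound holds on $[s',1]$. For large $M_1$ we obtain $\Lambda\int|g-q|\le1$ and $\int(g-q)^2\le1$. Both conclusions now follow from (A.1). □

**Lemma A.2** (Stable count). *Let $f$ have $m$ change points $\tau_j$, slope changes $\gamma_j$, and segments $J_0,\dots,J_m$ of lengths $L_0,\dots,L_m$. Let $f_0$ be any broken line with $k\le m$ change points $t_j$. There is a constant $M$ with the following property. Suppose that, for some $\eta>0$, all $j$ and all test lines $u$,*

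$$
\Big|\int_{J_j}(f_0-f)uw\Big|\le\eta L_j^{1/2},\qquad|\gamma_j|h_j^{3/2}\ge M\eta. \tag{A.2}
$$

*Then $k=m$, and for all $j$*

$$
|t_j-\tau_j|\le\frac{4K\eta}{|\gamma_j|h_j^{1/2}},\qquad\int_{J_j}(f_0-f)^2\le(2K^2+2)\eta^2 .
$$

*Proof.* Take $M=2M_1(1+K)^3$. Let $\ell_j$ be the line of $f$ on $J_j=[\tau_j,\tau_{j+1})$, where $\tau_0=0$ and $\tau_{m+1}=1$. To *rescale* a function on $J_j$, map $J_j$ affinely onto the unit interval and multiply the values by $L_j^{1/2}/\eta$. The rescaled $f_0-f$ satisfies the integral hypothesis of Lemma A.1.

Say that a line $e$ *matches* $J_j$ if $|e-\ell_j|\le K\eta L_j^{-1/2}$ on $J_j$. Suppose that $e$ matches $J_{j-1}$. Then $|e-\ell_j|\le K\eta h_j^{-1/2}$ at $\tau_j$. The absolute slope of $e-\ell_{j-1}$ is at most $2K\eta h_j^{-3/2}\le|\gamma_j|/2$, so that of $e-\ell_j$ is at least $|\gamma_j|/2$. Put $R=L_j/h_j\ge1$. After rescaling on $J_j$, the line $e-\ell_j$ has absolute value at most $KR^{1/2}$ at $0$ and absolute slope at least $MR^{3/2}/2$. It is therefore steep at $0$. The same argument applies from right to left. We have shown:

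(∗) A line that matches one segment gives a steep rescaled residual at the near end of each neighboring segment.

Let $k_j$ be the number of true change points in $J_j$. On $J_j$, the function $f_0$ is made of $k_j+1$ consecutive true lines, the first of which may occupy a single point. The last line of one segment is the first line of the next.

Call $J_j$ *empty* if $k_j=0$. By (A.1), the only true line of an empty segment matches it. Now walk to the right from an empty segment. If the next segment has $k_j=1$, then (∗) and Lemma A.1 with $s'=1$ show that its second true line matches it, and the walk continues. The walk cannot reach another empty segment, because the rescaled residual there would be both steep and bounded by $K$. Hence between any two empty segments there is one with $k_j\ge2$.

Let $E$ be the number of empty segments. There are $m+1$ segments and $k\le m$, so $E\ge1$. It follows that

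$$
k=\sum_jk_j\ge(m+1-E)+(E-1)=m.
$$

Thus $k=m$, and equality holds throughout. Between consecutive empty segments there is exactly one segment with $k_j=2$, and all other nonempty segments have $k_j=1$.

Walk in both directions from every empty segment. Each segment with $k_j=1$ is reached from one side. Each segment with $k_j=2$ is reached from both sides, so Lemma A.1 shows that its middle line matches it. Lemma A.1 thus applies on every segment, which gives the bound on the integrals.

Finally, every $\tau_j$ is crossed by a walk. Suppose it enters $J_j$ from the left, the other case being symmetric. The first true line $e$ of $J_j$ matches $J_{j-1}$, and the second matches $J_j$. They meet at a true change point $t\in J_j$. Hence $|e-\ell_j|\le K\eta h_j^{-1/2}$ at both $\tau_j$ and $t$. Since $e-\ell_j$ has absolute slope at least $|\gamma_j|/2$,

$$
|t-\tau_j|\le\frac{4K\eta}{|\gamma_j|h_j^{1/2}}\le\frac{4Kh_j}{M}<\frac{h_j}2 .
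$$

These $m$ neighborhoods are disjoint, so $t=t_j$. □

We now return to (I)–(III). Put $r_f=\mu(f_0)-\mu(f)$ and

$$
d(x,\theta)=b(\theta)-b(f_0(x))-\mu(f_0(x))\{\theta-f_0(x)\}.
$$

Then $D(f)=\int d(x,f(x))p(x)\,dx$, and $d(x,\theta)\ge c|\theta|-C$. So $D$ has a unique minimizer $f_\tau$ in $S(\tau)$, and $\int r_{f_\tau}gp=0$ for all $g\in S(\tau)$. Comparison with the zero function gives $D(\tau)\le C$.

If $f$ and $g$ are bounded by a fixed constant, Taylor's formula gives

$$
D(g)\le D(f)-\int r_f(g-f)p+C\int(g-f)^2,\qquad|D(g)-D(f)|\le C\int|g-f|. \tag{A.3}
$$

For such $f$ we also have $r_fp=(f_0-f)w$, with $w$ bounded above and away from zero. This is the weight used whenever we apply Lemma A.2.

**Lemma A.3.** *There is a constant $B_1$ such that $\|f_\tau\|\le B_1$ for all $m$ and all $\tau\in[0,1]^m$.*

*Proof.* Write $f=f_\tau$. Among the nodes $0,\tau_1,\dots,\tau_m,1$, choose $z$ to maximize $H=d(z,f(z))$. Then $\|f\|\le C(1+H)$, so it suffices to bound $H$.

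Fix a small constant $\lambda_0$. Since $\int|f|\le C$, we have $|f(z)|\le C/\lambda_0$ if an interval between $z$ and a neighboring node has length at least $\lambda_0$. Suppose then that all such intervals are shorter and that $H$ is large. Put $\phi=d(z,\cdot)$, $A=f(z)$ and $\theta^*=f_0(z)$. By symmetry we may assume $A\ge\theta^*+2$.

Let $A'$ be the value of $f$ at a neighboring node. Since $|d(x,\theta)-\phi(\theta)|\le C|x-z|(1+|\theta|)$, we have $\phi(A')\le1.2H$ when $\lambda_0$ is small. Set $\theta_v=A+v(A'-A)$ and

$$
I_\pm=\int_0^1\{\phi'(\theta_v)\}_\pm(1-v)\,dv .
$$

We claim that $I_+\ge c$ and $I_-\le0.6I_+$, with $c$ independent of $\lambda_0$.

If $A'\ge\theta^*$, then $I_-=0$ and $\theta_v\ge\theta^*+1$ for $v\le1/2$, which proves the claim. Otherwise $\theta_{v_0}=\theta^*$ for some $v_0\in(0,1)$. Integration by parts and convexity give

$$
(A-A')I_+=H-\int_0^{v_0}\phi(\theta_v)\,dv\ge H(1-v_0/2),
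$$

$$
(A-A')I_-=\int_{v_0}^1\phi(\theta_v)\,dv\le0.6H(1-v_0).
$$

Since $A-A'\le CH$, the claim follows.

For small $\lambda_0$, the ratio $p/p(z)$ lies in $[0.9,1.1]$ on the intervals adjacent to $z$. Differentiate $D$ in the direction of the hat function at $z$. An adjacent interval of length $L$ contributes at least $Lp(z)(0.9I_+-1.1I_--C\lambda_0)$, which is positive. This contradicts the optimality of $f$. □

The next proof uses two familiar devices: the greedy insertion bound of Jones [15], and the fact that a jump is a poor way to approximate a continuous function (compare Chui, Smith and Ward [8]).

**Lemma A.4** (One move). *There is a constant $a_0>0$ with the following property. Let $m\ge k$, $\tau\in[0,1]^m$ and $0<a\le a_0D(\tau)/k$. There are $\tau'$, differing from $\tau$ in at most one coordinate, and $g\in S(\tau')$ such that*

$$
\|g\|\le C,\qquad D(g)\le D(\tau)-ca^{27}.
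$$

*The coefficient of the moved term of $g$ is at most $Ca^{-6}$ in absolute value. Moreover, $f_\tau$ is joined to $g$ by a path in $S_m$ on which $D\le D(\tau)+Ca$.*

*Proof.* Write $f=f_\tau$, $r=r_f$ and $\Delta=D(\tau)$. Since $\Delta\le C$, a small $a_0$ makes $a$ small.

*A spare coordinate is enough.* Suppose that some $\tilde f\in S(\tau)$, bounded by a fixed constant, has fewer than $m$ change points and satisfies $\int(\tilde f-f)^2\le Ca^2$. Delete a coordinate that $\tilde f$ does not need, and let $f^*$ be the best fit with the remaining coordinates. By (A.3) and orthogonality, $\Delta\le D(f^*)\le\Delta+Ca^2$. By convexity and orthogonality,

$$
\Delta\le D(f^*)\le\int r_{f^*}(f_0-f^*)p=\sum_{i=1}^k\gamma_i^0\int r_{f^*}(x-t_i)_+\,p .
$$

Since $|\gamma_i^0|\le2B$, one of the last integrals has absolute value at least $\Delta/(2Bk)$. By Lemma A.3 and (A.3), adding that hinge to $f^*$ with a suitable coefficient in $[-1,1]$ lowers $D$ by $c(\Delta/k)^2$. For small $a_0$ the net gain is at least $a^2$. The straight paths from $f$ to $f^*$ and from $f^*$ to the new function lie in $S_m$, and convexity bounds $D$ along them.

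Put $\lambda=a_1a^6$, where the small constant $a_1$ is chosen in Case 3. In each case below we assume that the earlier cases do not apply.

*Case 1: $f$ has fewer than $m$ change points, or some $|\gamma_j|\le a$.* Take $\tilde f=f$, or drop the small term. There is a spare coordinate.

*Case 2: two adjacent segments, or an end segment, have length at most $a^2$.* For two adjacent segments, replace $f$ by its chord over their union. Otherwise the short end segment has a neighbor longer than $a^2$, and we extend the line of that neighbor. The new function is bounded by $3B_1$ and differs from $f$ on a set of length at most $2a^2$. Again there is a spare coordinate.

*Case 3: some segment $[s,s']$ has length at most $\lambda$.* It has two neighbors longer than $a^2$, on which $|f'|\le2B_1/a^2$. Put $A=f(s)$ and $A'=f(s')$.

Suppose that $|A-A'|\le a$. Extend the line of the right neighbor back to $s$, and shift everything to the right of $s$ vertically to restore continuity. This removes the change point $s'$ and changes $f$ by at most $C(a+\lambda/a^2)\le Ca$. So there is a spare coordinate.

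Suppose that $|A-A'|>a$. Assume $d(s,A')\ge d(s,A)$; otherwise use the mirror image of the following move. Let $h=a_2a^4$, with $a_1\le a_2\le1$. Move $s'$ to $s+h$, taking $g$ equal to $f$ outside $[s,s+h]$ and linear inside. Then $f=A'+O(h/a^2)$ on $[s',s+h]$, and

$$
g(s+vh)=A+v(A'-A)+O(h/a^2),\qquad0\le v\le1 .
$$

On bounded sets, $d$ is Lipschitz in both arguments and strongly convex in the second. In particular,

$$
d(s,A+v(A'-A))\le d(s,A')-cv(1-v)a^2 .
$$

Integrating over $[s,s+h]$ gives

$$
D(g)-D(f)\le-ca^2h+Ch^2/a^2+C\lambda .
$$

Choose first $a_2$ and then $a_1$ small. The right side is then at most $-ca^6$. The slope change at $s+h$ is $O(a^{-4})$. Sliding $s'$ to $s+h$ gives a path on which $D\le\Delta+Ch$.

*Case 4: all segments are longer than $\lambda$ and all $|\gamma_j|>a$.* Put $\eta=a\lambda^{3/2}/M$, so that the second condition in (A.2) holds. If the first also held, Lemma A.2 would give $\Delta\le Ck\eta^2\le Cka^2<\Delta$. Hence some segment $J=[s,s']$ and test line $u$ satisfy $|\int_Jrup|>a\lambda^2/M$.

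The function $u1_J$ differs almost everywhere from $u(s)1_{\{x>s\}}-u(s')1_{\{x>s'\}}$ by a member of $S(\tau)$. Constants also belong to $S(\tau)$. By orthogonality, there is therefore a $j$ with

$$
\Big|\int_{\tau_j}^1rp\Big|\ge\sigma:=\frac{a\lambda^2}{2M}.
$$

Move $\tau_j$ by $h$, keeping all coefficients fixed, and put $z=|\gamma_jh|$. The change in $f$ is $-\gamma_jh1_{\{x>\tau_j\}}$, apart from an error of at most $z$ on an interval of length $|h|\le z/a$. For the right sign of $h$, (A.3) gives

$$
D(g)-D(f)\le-z\sigma+C_1z^2/a,
$$

where we may take $C_1\ge1$. Choose $z=a\sigma/(2C_1)$. Then $|h|<\lambda$, and the gain is at least $a\sigma^2/(4C_1)=ca^{27}$. Also $|\gamma_j|\le4B_1/\lambda$, and $D\le\Delta+Cz$ while $\tau_j$ slides. □

*Proof of Proposition 1.* (a) Condition (A.2) holds for all small $\eta>0$, with $\Lambda$ depending on $f$. Let $\eta\to0$ in Lemma A.2.

(c) If $D(\tau)>0$, apply Lemma A.4 with $a=a_0D(\tau)/k$.

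(b) A local minimum with $m$ change points solves (2.2), so it equals $f_0$. At a local minimum $f$ with fewer change points, any hinge may be added. Thus $\int r_f(x-t)_+p\,dx=0$ for all $t$. Differentiating twice in $t$ gives $r_f=0$, so $f=f_0$.

Now let $f\in S(\tau)$ with $D(f)<y$, and let $\epsilon>0$. Choose $a\le a_0\epsilon/k$ with $Ca<y-D(f)$. Alternate straight paths to the best fit for the current coordinates with the paths of Lemma A.4. After finitely many moves within $\{D<y\}$, we reach some $f_{\tau^*}$ with $D(\tau^*)<\epsilon$.

As $\epsilon\to0$, each $t_i$ is within $o(1)$ of a coordinate of $\tau^*$. Otherwise $f_{\tau^*}$ would be linear on a fixed neighborhood of $t_i$, and $D(\tau^*)$ would be bounded below. Replacing each $t_i$ in the formula for $f_0$ by such a coordinate gives some $g\in S(\tau^*)$ uniformly close to $f_0$. Go straight from $f_{\tau^*}$ to $g$, and then slide the change points to the $t_i$. For small $\epsilon$, the whole path lies in $\{D<y\}$. □

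## Appendix B: Proofs of the sample results

**Lemma B.1.** *Fix a constant $B'$. With probability at least $1-1/n$, the following holds for all intervals $J\subset[0,1]$, all test lines $u$ on $J$, and all lines $\ell$ with $|\ell|\le B'$ on $J$:*

$$
\Big|\sum_{X_i\in J}\{Y_i-\mu(\ell(X_i))\}u(X_i)-n\int_Jr_\ell up\Big|\le C\{(n|J|\log n)^{1/2}+\log n\}.
$$

*On the same event, the number of $X_i$ in $J$ differs from its mean by at most this bound, and $\max_i|Y_i|\le C\log n$.*

*Proof.* By (I) and (III), $E(e^{|Y|}\mid X)\le C$. First restrict the endpoints of $J$, and the values of $\ell$ and $u$ at these endpoints, to multiples of $1/n$. There are polynomially many choices, so Bernstein's inequality and a union bound give the assertion for all of them. They also give it for the counts, and show that $\sum(1+|Y_i|)\le C\log n$ over each cell of length $1/n$.

For a general $J$, discard at most two partial cells and round the endpoint values of $\ell$ and $u$. This changes the sum and its mean by at most $C\log n$. □

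We work on this event, with $B'=B_1+2B+2$, and put $\rho=(\log n/n)^{1/2}$. We may also assume that the $X_i$ are distinct.

*Proof of Proposition 2.* Since $|\gamma_j|\le4B/h_j$, condition (2.4) implies $n|J|\ge C_0\log n/(16B^2)$ for every segment $J$. By (2.3) and Lemma B.1, $|\int_Jr_fup|\le C\rho|J|^{1/2}$. Thus (A.2) holds with $\eta=C\rho$ when $C_0$ is large, and Lemma A.2 gives the stated bounds.

At a local maximum, the residuals are orthogonal to $S(\tau)$. The one-sided derivatives in $\tau_j$ are $-\gamma_j$ times the sums of the residuals over $X_i>\tau_j$ and over $X_i\ge\tau_j$. These sums have weakly opposite signs and differ by at most one residual, so both are $O(\log n)$. Decomposing $u1_J$ as in Case 4 above shows that the left side of (2.3) is $O(\log n)$. For large $C_0$, this is below the right side. □

*Proof of Proposition 3.* Let $D_0$ be the lack of fit of the zero function, and put $D_n(f)=D_0+\{l_n(0)-l_n(f)\}/n$. We have

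$$
l_n(f)-l_n(0)=\int_0^1\sum_i\{Y_i-\mu(vf(X_i))\}f(X_i)\,dv .
$$

Apply Lemma B.1 on each of the $N$ grid cells. For all $f$ with change points on the grid and $\|f\|\le B_1+1$,

$$
|D_n(f)-D(f)|\le\zeta:=C(N^{1/2}\rho+N\rho^2).
$$

Since $n\ge N^4$, we can make $N\zeta$ as small as we wish by increasing the constant in the lower bound on $N$.

Let $\tau$ be a grid vector. If $f\in S(\tau)$ and $\|f-f_\tau\|=1$, then

$$
D(f)-D(\tau)\ge c\int(f-f_\tau)^2\ge\frac{c}{4N}>2\zeta .
$$

By convexity, the maximum likelihood fit $\hat f_\tau$ exists and lies within distance 1 of $f_\tau$. Consequently $|D_n(\hat f_\tau)-D(\tau)|\le\zeta$.

Suppose that $D(\tau)\ge\epsilon/2$. Apply Lemma A.4 with $a=a_0\epsilon/(2k)$, and round the moved coordinate to the grid. By (A.3), rounding costs at most $Ca^{-6}/N$. A relocation step therefore lowers $D_n(\hat f_\tau)$ by at least

$$
ca^{27}-Ca^{-6}/N-2\zeta\ge(D_0+1)/N,
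$$

by the lower bound on $N$. All values of $D_n(\hat f_\tau)$ lie in $[-\zeta,D_0+\zeta]$. So within $N$ steps some iterate has $D(\tau)<\epsilon/2$. The likelihood never decreases, so from then on $D(\hat f)\le\epsilon/2+2\zeta\le\epsilon$. □

*Proof of Corollary 1.* Here constants may depend on $f_0$, and $n$ is large. On an interval whose length is bounded below, each outer third contains at least $cn$ observations. The log likelihood for a line on that interval thus has curvature at least $cn$ on bounded sets. By concavity we obtain the following fact.

(∗∗) If the score at a bounded line is at most $n\xi$, with $\xi$ small, then the maximum likelihood line exists and is within $C\xi$ of that line.

Let $\ell_j^\circ$ be the maximum likelihood lines on the true segments, and let $\vartheta^\circ$ be the parameter obtained by intersecting them. By (∗∗), $|\vartheta^\circ-\vartheta^0|\le C\rho$. These are ordinary generalized linear model fits, so they are asymptotically normal with the inverse information as covariance. The map from $\vartheta$ to the coefficients of the $k+1$ lines is a local diffeomorphism, and its derivative transforms their information matrix into $\Sigma$. Hence $\vartheta^\circ$ satisfies (2.5).

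Let $\delta=\max_j|\tau_j-t_j|$ be small. The score of $\ell_j^\circ$ vanishes on its true segment. Its score on $[\tau_j,\tau_{j+1}]$ therefore comes from two intervals of length at most $\delta$, on which $|f_0-\ell_j^\circ|\le C(\delta+\rho)$. By Lemma B.1 and (∗∗), the result $\vartheta(\tau)$ of one linearization step satisfies

$$
|\vartheta(\tau)-\vartheta^\circ|\le C(\delta^2+\rho\delta^{1/2}+\rho^2). \tag{B.1}
$$

In particular, the new error in the change points is at most $C_2\max(\delta^2,\rho)$. Fix a small $\delta_0\le1/(2C_2)$. From any $\delta\le\delta_0$, the error is $O(\rho)$ after $\lceil\log_2\log_2n\rceil$ steps, and remains so. All later iterates are within $O(\rho^{3/2})=o(n^{-1/2})$ of $\vartheta^\circ$.

By Proposition 3, the relocation steps end with $D(\tau)\to0$. As in the proof of Proposition 1(b), this implies $\delta\to0$, which proves the first assertion.

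For an exact solution, Proposition 2 gives $\int(f-f_0)^2\le C\rho^2$. If $f$ is linear on $(t_j-h,t_j+h)$ with $h$ small, this integral is at least $ch^3$. So $\delta\le C\rho^{2/3}$. An exact solution is a fixed point of linearization, and (B.1) places it within $O(\rho^{4/3})=o(n^{-1/2})$ of $\vartheta^\circ$. □

## Appendix C: Proofs for convex curves

Moving nodes to the intersections of local fits was used in approximation theory by Baines [3]. The descent and comparison arguments below parallel those for Lloyd's algorithm in quantization; see Kieffer [17].

For strictly ordered $\tau$, let $\ell_j$ minimize $\int_{J_j}d(x,\ell)p$ over lines $\ell$, where $J_j=[\tau_j,\tau_{j+1}]$. Let $\Psi(\tau)$ be the sum of these minima.

**Lemma C.1.** *Let $f_0$ be any convex Lipschitz function.*

(a) *Each $\ell_j$ is the line through two points of the graph of $f_0$ over $J_j$. If $f_0$ is not linear on $J_j$, then $f_0>\ell_j$ at both ends of $J_j$.*

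(b) *The population iteration preserves strict order and does not increase $\Psi$.*

(c) *Suppose that along a subsequence of iterates $\tau\to\sigma$ and $\ell_j\to\ell_j^*$ for all $j$. Then $\ell_{j-1}^*(\sigma_j)=\ell_j^*(\sigma_j)$. If $f_0$ is nonlinear on one limiting interval $[\sigma_j,\sigma_{j+1}]$, then all of them have positive length and $f_0$ is nonlinear on each.*

*Proof.* (a) The convex function $f_0-\ell_j$ is orthogonal on $J_j$ to all lines, with a positive weight. If it is not identically zero there, it must change sign twice. Its signs are then $+,-,+$, with zeros $x_j^-<x_j^+$ inside $J_j$. If it is identically zero, put $[x_j^-,x_j^+]=J_j$. In both cases $\ell_j$ agrees with $f_0$ at $x_j^\pm$, and $\ell_j\le f_0$ outside $[x_j^-,x_j^+]$.

(b) By convexity the slopes of the $\ell_j$ are nondecreasing. Also $\ell_j-\ell_{j-1}$ is nonpositive at $x_{j-1}^+$ and nonnegative at $x_j^-$. So either the two lines coincide and $\tau_j$ stays in place, or they cross between these two points. In both cases $\tau_j$ and the new point $\tau_j'$ lie in $[x_{j-1}^+,x_j^-]$. These intervals are disjoint, so strict order is preserved.

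Between $\tau_j$ and $\tau_j'$ both lines lie below $f_0$, and moving the boundary replaces the lower line by the higher. This decreases $d$ pointwise. Refitting the lines can only decrease the total further.

(c) The slopes of the $\ell_j$ are bounded by (a). If $|\ell_j-\ell_{j-1}|$ stayed away from zero at $\tau_j$, it would do so on an interval of fixed length between $\tau_j$ and $\tau_j'$. Then $\Psi$ would drop by a fixed amount infinitely often, which is impossible. This proves the first assertion.

On a limiting interval of positive length, $\ell_j^*$ is the best line, because the normal equations pass to the limit. If $f_0$ is nonlinear there, the residual is positive at both ends. By the first assertion, the residual of each neighboring line is positive at the common end. That residual would vanish if the neighboring interval were a point, by (a), or if $f_0$ were linear on it. Induction completes the proof. □

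*Proof of Proposition 4.* Changing the signs of $Y$ and $\theta$ reduces the concave case to the convex one. The lines are bounded, so Lemma C.1(c) applies to every limit point $\sigma$ of the iterates. The $k+1$ limiting intervals cannot each contain one of the $k$ true change points in their interior. So none does, and every $t_i$ is a coordinate of $\sigma$. Thus $\sigma=(t_1,\dots,t_k)$.

Choose $R$ such that the $R$th population iterate is within $\delta_0/2$ of this limit, with $\delta_0$ as in the proof of Corollary 1. We show by induction that the first $R$ sample iterates are within $O(\rho)$ of the population iterates. If this holds at one step, Lemma B.1 and (∗∗) put the sample lines within $O(\rho)$ of the population lines. Where the population slopes differ, the intersections are then within $O(\rho)$ of each other. Where they agree, the sample slopes differ by $O(\rho)<n^{-1/4}$, and both iterations leave the point in place.

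After $R$ steps, the argument following (B.1) applies and gives (2.5). □

**Lemma C.2.** *Let $Q_0$ and $Q_1$ be probability measures on $[s,t]$. Suppose that $Q_0$ has a positive density, and that $dQ_1/dQ_0$ is bounded and nondecreasing. Let $g(x)=(x-z)_+$ with $s<z<t$. At $t$, the least squares line for $g$ is at least as high under $Q_1$ as under $Q_0$.*

*Proof.* Let $Q=(1-v)Q_0+vQ_1$ for $0\le v<1$, with mean $\nu$ and variance $V$. Let $\ell$ be the least squares line under $Q$, and put $r=g-\ell$ and $u(x)=1+(x-\nu)(t-\nu)/V$. Differentiating the normal equations gives

$$
\frac{d}{dv}\ell(t)=\int ru\,\varphi\,dQ,\qquad\varphi=\frac{d(Q_1-Q_0)}{dQ}.
$$

Here $\varphi$ is nondecreasing and $\int ru\,dQ=0$. It therefore suffices to show that $F(y)=\int_y^tru\,dQ\ge0$ for all $y$.

The residual $r$ has signs $+,-,+$, with zeros $x^-<z<x^+$. Jensen's inequality gives $x^-<\nu<x^+$. The point $x^-$ is the zero of $\ell$, so $x^-=\nu-V/(\bar x-\nu)$, where $\bar x=\int xg\,dQ/\int g\,dQ\in(\nu,t]$. Hence the zero $z_0=\nu-V/(t-\nu)$ of $u$ lies in $[x^-,x^+]$.

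It follows that $ru$ has signs $-,+,-,+$. Thus $F$ attains its minimum at $s$, $z_0$ or $t$. It vanishes at $s$ and $t$. Finally, $F(z_0)$ is a positive multiple of $\int r(x)(x-z_0)_+\,dQ$. Subtracting from this hinge its chord through $x^-$ and $x^+$ leaves the integral unchanged and makes the integrand nonnegative. □

*Proof of Proposition 5.* Let $e^-(s,t)$ and $e^+(s,t)$ be the residuals at $s$ and $t$ of the best line on $[s,t]$. Solutions of (2.2) with $m$ change points correspond to strictly ordered $\tau$ with

$$
e^+(\tau_{j-1},\tau_j)=e^-(\tau_j,\tau_{j+1}),\qquad j=1,\dots,m.
$$

Up to a line, $f_0(x)=\int_s^t(x-z)_+f_0''(z)\,dz$ on $[s,t]$. So $e^\pm(s,t)$ are integrals against $f_0''(z)$ of the end residuals of hinges, all of which are positive.

By Lemma C.2, removing a piece at the left end of the interval does not increase the right end residual of any hinge. For hinges located in the removed piece, that residual becomes zero. Hence $e^+(s,t)$ is strictly decreasing in $s$. By symmetry, $e^-(s,t)$ is strictly increasing in $t$.

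For $h>0$, log-concavity makes $p(x+h)/p(x)$ and $f_0''(x+h)/f_0''(x)$ nonincreasing in $x$. Lemma C.2 and its mirror image therefore give

$$
\frac{e^+(s+h,t+h)}{f_0''(t+h)}\ge\frac{e^+(s,t)}{f_0''(t)},\qquad\frac{e^-(s+h,t+h)}{f_0''(s+h)}\le\frac{e^-(s,t)}{f_0''(s)} .
$$

Suppose that $\tau\ne\sigma$ are two solutions. We may assume $h=\max_j(\sigma_j-\tau_j)>0$. Let $j$ be the first index attaining the maximum, and put $\kappa=f_0''(\sigma_j)/f_0''(\tau_j)$. Then

$$
\begin{aligned}
e^+(\sigma_{j-1},\sigma_j)&>e^+(\tau_{j-1}+h,\tau_j+h)\ge\kappa\,e^+(\tau_{j-1},\tau_j)=\kappa\,e^-(\tau_j,\tau_{j+1})\\
&\ge\kappa\,e^-(\tau_j,\sigma_{j+1}-h)\ge e^-(\sigma_j,\sigma_{j+1}).
\end{aligned}
$$

This contradicts the equation for $\sigma$, so there is at most one solution.

By Lemma C.1(c), every limit point of the iteration is a solution. Hence a solution $\tau^*$ exists, and the iteration converges to it. For every strictly ordered $\tau$, Lemma C.1(b) gives

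$$
D(\tau)\ge\Psi(\tau)\ge\Psi(\tau^*)=D(\tau^*).
$$

Every member of $S_m$ belongs to some such $S(\tau)$, so the solution minimizes $D$ over $S_m$. □
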